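# Lossless Clustering of Histories in Decentralized POMDPs Can Be Lossy for Pathwise Average Reward

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two histories of an agent in a decentralized POMDP (Dec-POMDP) are probabilistically equivalent if they induce the same distribution over the state and the other agents' histories. Oliehoek, Whiteson and Spaan proved that such histories can be clustered at no cost at every stage of a finite-horizon problem. We study how much of this survives when the horizon is infinite, rewards lie in $[0,1]$, and a run is scored by the limit inferior of its average reward. Clustering at finitely many stages remains harmless, but clustering at infinitely many does not. For every $\varepsilon>0$ we construct a finite two-agent Dec-POMDP in which one policy scores 1 almost surely, while every policy clustered at all stages scores 0 with probability at least $1-\varepsilon$. We then find the exact worst-case price of clustering infinitely often. If a score of $g$ can be guaranteed almost surely, then $g^2$ can be guaranteed while clustering at a suitable, model-dependent, infinite set of stages. For every $g\in(0,1)$ and $\varepsilon>0$, there is such a model, finite and with two agents, in which no infinite set of stages allows more than $g^2+\varepsilon$. Finally, almost-sure guarantees of deterministic finite-state controllers survive clustering at all stages.

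**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Decentralized POMDPs, history clustering, average reward, lower bounds

## 1. INTRODUCTION

An agent that operates for a long time has to decide what it can afford to forget. For a team of agents with private, noisy observations, this question can be posed in the Dec-POMDP model [1]. It is delicate there, because a history carries information about the teammates as well as about the state.

Oliehoek, Whiteson and Spaan [12] gave an answer for finite horizons: an agent need not distinguish histories that are *probabilistically equivalent* (PE). This criterion and its variants have become a standard part of exact solvers [11, 6, 8]. Because each merge is exact, a planner can cluster, extend the clusters by one stage, and cluster again, with no error to accumulate. It is natural to expect that this can go on forever. For discounted reward it can.

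In this paper we show that it cannot for the pathwise long-run average reward, the criterion studied for single-agent POMDPs in [14, 3]. The reason is that PE discards the correlation between *past* rewards and the present state. A single merge cuts the link between past and future once, which a long-run average does not notice. Infinitely many merges cut the run into pieces, and the team may then be exposed again and again to a risk that it could have taken only once.

Say that a policy *secures* $g$ if the limit inferior of its average reward is at least $g$ almost surely. Suppose that rewards lie in $[0,1]$ and that some policy secures $g$. The table shows the level that can always be retained, in the worst case over finite Dec-POMDPs.

| Stages at which histories are clustered | Level retained | Reference |
|---|---|---|
| Any finite set | $g$ | Corollary 3 |
| The best infinite set for the model | $g^2$, and this is tight | Theorems 6 and 7 |
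| All stages, or any infinite decidable set fixed in advance | $0$, even when $g=1$ | Theorem 5 |

Both negative results use two agents. They also hold for randomized policies and for the expected score. The last row remains true if each cluster may keep a fixed number of different future policies. On the positive side, a level secured by deterministic finite-state controllers is never lost (Theorem 8).

The closest earlier results concern one agent. Mayr and Munday [10] showed that the state, a clock and finite memory do not suffice for mean-payoff objectives in MDPs with *countably many* states. Chatterjee and Chmelík [2] showed that the *support* of the belief does not suffice in finite POMDPs. Venel and Ziliotto [14] gave an example in which repeated independent randomization keeps expected averages high and ruins the pathwise average, but their decision maker is free to avoid it. By contrast, our models are finite, the agents keep the time and their exact beliefs about the state and each other, and every clustered policy suffers the loss. We know of no earlier result of this kind for PE, nor of an earlier form of the $g^2$ law. To obtain finite models we borrow an idea of Feige and Shamir [7]: two parties who cannot communicate can serve as reliable memory for a finite automaton.

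## 2. THE DEC-POMDP MODEL

A Dec-POMDP with $n$ agents consists of:

- a finite state set $\mathcal S$ with an initial distribution $b^0$;
- finite sets $\mathcal A=\times_i\mathcal A_i$ and $\mathcal O=\times_i\mathcal O_i$ of joint actions and joint observations;
- transition probabilities $T(s'\mid s,a)$ and observation probabilities $O(o\mid a,s')$;
- a reward function $R:\mathcal S\times\mathcal A\to[0,1]$.

The *action-observation history* (AOH) of agent $i$ at stage $t$ is $\theta_i^t=(a_i^0,o_i^1,\dots,a_i^{t-1},o_i^t)$. A policy $\pi_i$ maps every AOH to a distribution over $\mathcal A_i$. It is *pure* if it never randomizes. Under a joint policy $\pi$, an AOH is *possible* if it has positive probability.

The reward collected in the first $h$ stages and the *score* of a run are
$$W^h=\sum_{t<h}R(s^t,a^t),\qquad G=\liminf_{h\to\infty}\frac{W^h}{h}.$$
A joint policy *secures* $g$ if $P(G\ge g)=1$. By drawing all random choices in advance, any joint policy can be written as a mixture of pure ones. Hence, if some policy secures $g$, then a pure one does.

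## 3. CLUSTERING SCHEDULES

This section recalls the criterion of [12] and shows that finitely many applications of it are safe.

### 3.1 Probabilistic Equivalence

**Criterion 1 (Probabilistic equivalence [12]).** *Under a joint policy $\pi$, two possible stage-$t$ AOHs $\theta_i,\theta_i'$ are PE if*
$$\forall s\ \forall\theta_{\ne i}\qquad P(s,\theta_{\ne i}\mid\theta_i)=P(s,\theta_{\ne i}\mid\theta_i').$$

We call the equivalence classes *types*. We use the following *propagation* property [12, Lemma 1 and its proof]. If the same action is taken after two PE histories, then the next observation has the same distribution after both, and their extensions by the same possible observation are again PE.

The *continuation* of $\pi_i$ at a possible AOH $\theta_i$ is the map $w\mapsto\pi_i(\theta_iw)$, defined on those extensions $w$ for which $\theta_iw$ is possible.

**Definition 1.** A *schedule* is a set $\mathcal T$ of stages. A joint policy is *$M$-clustered on $\mathcal T$* if, at each stage in $\mathcal T$, the AOHs within any one type have at most $M$ different continuations. *Clustered* means 1-clustered.

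*Remark 1.* The bootstrapped procedure of [12] generates pure policies that are clustered at all stages. A smaller schedule, a larger $M$, or randomization gives the agents more freedom.

### 3.2 Clustering at One Stage

**Lemma 1 (Factorization).** *If $\theta$ is a tuple of possible AOHs with types $C=(C_1,\dots,C_n)$, then*
$$P(s,\theta)=P(s,C)\prod_iP(\theta_i\mid C_i).$$

*Proof.* Criterion 1 gives $P(s,\theta_{\ne i},\theta_i)=P(s,\theta_{\ne i},C_i)P(\theta_i\mid C_i)$. This identity persists when the AOHs of other agents are summed over their types. Apply it to each agent in turn. □

Let $\pi$ be pure and fix a stage $t$. Independently for each type $C_i$ of each agent, draw a representative $\rho(C_i)$ from $P(\cdot\mid C_i)$. Let $\pi^\rho$ follow $\pi$ before stage $t$. From stage $t$ on, an agent of type $C_i$ acts as $\pi$ would after $\rho(C_i)$. This resampling is in the spirit of Derman and Strauch [5]. By the *future* we mean the sequence $(s^t,a^t,s^{t+1},a^{t+1},\dots)$.

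**Lemma 2 (One merge).**

*(a) Averaged over $\rho$, the law of the future under $\pi^\rho$ equals its law under $\pi$.*

*(b) Every $\pi^\rho$ is clustered at $t$, and at each earlier stage at which $\pi$ is clustered.*

*(c) If $\pi$ secures $g$, then so does every $\pi^\rho$.*

*Proof.* By Lemma 1, the state together with the representatives of the realized types has the same law as the state together with the realized AOHs. This gives (a).

For (b), clustering at $t$ follows from the construction and propagation. Now take two PE histories at an earlier clustered stage. They are treated alike before stage $t$, and by propagation their identical extensions to stage $t$ have the same type. They are therefore treated alike afterwards.

For (c), the event $G<g$ depends only on the future. By (a) its average probability is zero, and each of the finitely many $\rho$ has positive weight. □

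**Corollary 3 (Lossless cases).** *Restricting to pure policies that are clustered on a finite schedule changes neither the levels that can be secured nor the supremum of $E[G]$. Restricting to pure policies that are clustered at all stages does not change the optimal discounted value.*

*Proof.* Start from a pure policy. For the first claim, apply Lemma 2 at the scheduled stages in increasing order.

For the second, apply it at $t=0,1,2,\dots$ with fresh draws. Step $t$ changes nothing before stage $t$, so the policies converge to a pure policy that is clustered at all stages. By (a), the expected reward of each stage, averaged over the draws, is unchanged. Some outcome of the draws is at least as good as the average. □

## 4. DEC-POMDPS VIA SCRIPTED GAMES

Our examples are easiest to describe as one-player games whose rules change over time. This section shows how to turn such a game into a finite, time-homogeneous Dec-POMDP while controlling what PE forgets.

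A *scripted game* has finite sets of hidden states, *picks* and *instructions*, and an initial state distribution. Each hidden state carries a *signal* and a reward in $\{0,1\}$. The initial signal is the empty signal $\bot$. At stage $t$ the player sees the current instruction and the signal of the hidden state $y^t$, but not the reward. It then makes a pick. The instruction and the pick determine the distribution of $y^{t+1}$ given $y^t$.

The instructions come from a *script*, which is a deterministic finite automaton with an initially empty queue. Each control state names an instruction, possibly `idle`, and at most one push or pop. The next control state may depend on the popped symbol, and an empty queue is never popped. The script starts after a *delay* of $\Delta$ idle stages, where $\Delta$ is uniform on $\{1,\dots,K\}$ for a constant $K$. The delay is implemented by $K$ additional control states.

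Once the delay is fixed, so is the sequence of instructions. A *strategy* is then a map from signal histories to picks.

**Definition 2.** Fix the delay. Stage $t$ is *blank* if the conditional distribution of $y^t$, given the picks and signals so far, is the same for all sequences of picks and signals that can occur. A strategy is *$M$-forgetful on $\mathcal T$* if, at each blank $t\in\mathcal T$, the signal histories induce at most $M$ different rules for choosing the picks at stages $t,t+1,\dots$ from the later signals.

**Lemma 4 (Embedding).** *For every scripted game and $\varepsilon>0$ there is a finite two-agent Dec-POMDP, with rewards in $\{0,1\}$, that has the following properties.*

*(a) Every deterministic way of playing the game is matched by a pure joint policy with the same law of rewards.*

*(b) Let $\pi$ be $M$-clustered on $\mathcal T$. Its run can be coupled with a play of the game under a random $M$-forgetful strategy on $\mathcal T$, where the delay and the strategy are independent of the game's other chance moves. With probability at least $1-\varepsilon$, the Dec-POMDP's reward is at most the game's reward at all stages.*

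*Proof.* See the appendix. Agent 1 plays the game, and the two agents together store the queue. Each holds the keys that expose tampering by the other. □

## 5. LOSS IN THE LONG RUN

We now prove the two negative results. Theorem 5 shows that frequent clustering can lose everything. Theorem 6 gives a single model in which every infinite schedule loses, however sparse it is. In each case we define a game, find its blank stages, and compare a strategy that remembers with the forgetful ones.

### 5.1 Frequent Clustering

**Theorem 5 (Total loss).** *Let $\varepsilon>0$, let $M\ge1$, and let $f$ be a computable function with $f(t)\ge t$. There is a finite two-agent Dec-POMDP with rewards in $\{0,1\}$ such that:*

*(i) some pure policy almost surely earns reward 1 at all but finitely many stages;*

*(ii) if $\mathcal T$ meets $[t,f(t)]$ for every $t$, then every policy that is $M$-clustered on $\mathcal T$ has $P(G=0)\ge1-\varepsilon$.*

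Clustering at all stages is the case $f(t)=t$. For an infinite decidable schedule, let $f(t)$ be its first element that is at least $t$.

*Proof.* **The game.** There are $D=M+1$ doors, numbered modulo $D$, with a hidden bit $z_d$ behind door $d$. There is also a mode, open or closed. The reward is 0 if the mode is open and $z_0=1$, and it is 1 otherwise. Initially the mode is closed, $z_0=1$, and the other bits are 0. The instructions are:

- `halve`: multiply $z_0$ by a fair random bit.
- `fill`: set $z_d=1$ for all $d\ne0$.
- `thin`: multiply each $z_d$ with $d\neq0$ by its own fair random bit.
- `rotate`: draw $x$ uniformly modulo $D$, move the bit behind each door $d$ to door $d+x$, and set the signal to $x$.
- `open`: given the pick $a$, set $z_0$ to $z_a$, clear the other bits, and set the mode to open.
- `close`: set the mode to closed.

Every instruction other than `rotate`, including `idle`, sets the signal to $\bot$.

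The script has $K=1$ and runs through levels $k=1,2,\dots$. Level $k$ consists of one `halve` followed by $2^k$ rounds. A round issues `fill`, then `thin` $k$ times, then `rotate`, `open` and `close`. All other stages are idle. The stages $t_r<t_o<t_c$ of the last three instructions must satisfy
$$t_o\ge f(t_r+2),\qquad t_c\ge k(t_o+1).\tag{1}$$
Such a script exists. A queue automaton can simulate a multitape Turing machine with polynomial slowdown. By counting its steps, the machine can compute an upper bound $u$ on the current stage. It can then idle for at least $\max_{t\le u+2}f(t)$ steps or $k(u+1)$ steps, as required.

**Blank stages.** At the start of a level-$k$ round, $z_0$ is Bernoulli$(2^{-k})$ given all picks and signals. To see this by induction, note that the $D$ bits are then independent Bernoulli$(2^{-k})$ variables just before `rotate`. They remain so afterwards, whatever $x$ is, so the opened bit has this law for every pick. It follows that the stages $t_r+2,\dots,t_o$ are blank.

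**Remembering.** Pick $a=x$ in each round, which reopens the same bit. That bit is changed only by `halve`, so almost surely it eventually becomes 0 and stays 0. Lemma 4(a) gives (i).

**Forgetting.** Fix an $M$-forgetful strategy. By (1), each round has a blank stage of $\mathcal T$ in $[t_r+2,t_o]$. Only empty signals arrive between that stage and $t_o$. Hence the pick in round $j$ takes at most $M$ values, and some door $d_j$ is never picked in that round.

Let $E_j$ be the event that $x=d_j$ in round $j$ and the opened bit is 1. If $x=d_j$, the old bit lies behind door $d_j$, so the opened bit was generated in this round. The pick depends only on signals, which are independent of the new bits. Given the earlier rounds, $E_j$ therefore has probability exactly $2^{-k}/D$.

The events $E_j$ are thus independent, and each level contributes $1/D$ to the sum of their probabilities. By the Borel–Cantelli lemma, infinitely many occur almost surely. On $E_j$ the reward is 0 at stages $t_o+1,\dots,t_c$, so (1) gives $W^{t_c+1}/(t_c+1)\le1/k$. Hence $G=0$ almost surely in the game, and Lemma 4(b) gives (ii). □

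*Remark 2.* All doors are equally dangerous, so PE is right that the rotation says nothing about the future. What the rotation reveals is which risk has already been taken.

### 5.2 Arbitrarily Rare Clustering

The model of Theorem 5 depends on a bound for the gaps in the schedule. The next model works for all infinite schedules at once.

**Theorem 6 (Squaring).** *For all $g\in(0,1)$ and $\varepsilon>0$ there is a finite two-agent Dec-POMDP with rewards in $\{0,1\}$ such that:*

*(i) some pure policy secures $g$;*

*(ii) every policy that is clustered on some infinite schedule has $E[G]\le g^2+\varepsilon$.*

*Proof.* **Parameters.** Choose an integer $p\ge16/\varepsilon$ such that $\lambda=1+1/p$ satisfies $\lambda g<1$. Let $L\ge1$ be the largest integer with $\lambda^{-L}>g$. Then
$$\lambda^{-2L}\le\lambda^2g^2\le g^2+3/p.\tag{2}$$
Choose $m>L$ with $\lambda^{-L}-\lambda^{L-m}\ge g$ and $L/m\le\varepsilon/4$. Choose $K\ge4/\varepsilon$.

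**The game.** There are $m$ cups in positions $1,\dots,m$, and a ball is hidden under a uniformly random cup. Positions $1,\dots,L$ form a *tunnel*, and the others are *free*. The reward is 0 exactly when the ball is in the tunnel.

Besides `idle` there is one instruction, `tick`. At a tick the player picks a free position $a$. The cup at $a$ moves to position 1, the cups in the tunnel advance by one position, and the cup at $L$ is *released* to position $a$. The cups in the free positions are then rearranged by a uniformly random permutation, which becomes the signal. The instruction `idle` only resets the signal to $\bot$. The hidden state consists of the ball's position and the signal. The identities of the cups are used only in the analysis.

The script first puts $p$ marks and a separator in the queue. It then makes passes through the queue. In a pass it pops each mark and pushes it back, and it pushes one extra mark for every $p$-th mark of the pass. On reaching the separator it pushes it back and issues `tick`.

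The number of marks obeys $\ell_{k+1}=\ell_k+\lfloor\ell_k/p\rfloor$, and pass $k$ takes $\ell_k+\ell_{k+1}+2$ stages. Hence, for each delay, the tick stages $\tau_1<\tau_2<\cdots$ satisfy $\tau_{k+1}/\tau_k\to\lambda$. A cup picked at tick $k$ is in the tunnel at stages $\tau_k+1,\dots,\tau_{k+L}$.

**Blank stages.** Given the picks and signals, the positions have undergone a known permutation. The ball's position is therefore uniform, and every stage that does not immediately follow a tick is blank.

The gaps between ticks tend to infinity, so a large stage fails to be blank for at most one delay. If $\mathcal T$ is infinite, then for all delays but at most one it contains infinitely many blank stages. Call these delays *good*.

**Remembering.** Track the cups and pick them in a fixed cyclic order: first the initially free cups, then the others in order of release. Each cup is picked once every $m$ ticks.

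Suppose that the ball's cup is picked at tick $k>m$, and let $\tau_k<h\le\tau_{k+m}$. Every stage before $h$ with reward 0 lies in $[0,\tau_{k-m+L}]$ or in $(\tau_k,\tau_{k+L}]$. Hence
$$1-\frac{W^h}{h}\le\frac{\tau_{k-m+L}+1}{\tau_k}+1-\frac{\tau_k}{\tau_{k+L}}.$$
Letting $k\to\infty$ gives $G\ge\lambda^{-L}-\lambda^{L-m}\ge g$. Lemma 4(a) gives (i).

**Forgetting.** Say that a cup is *recycled* if it is released at some tick $k$ and picked at tick $k+1$. If this happens to the ball's cup with $k>L$, then for $h=\tau_{k+1+L}+1$ we have
$$W^h\le(\tau_{k-L}+1)+(\tau_{k+1}-\tau_k).$$
Let $B$ be the set of cups that are recycled infinitely often. If the ball's cup is in $B$, then by (2)
$$G\le\lambda^{-2L-1}+(\lambda-1)\lambda^{-L-1}\le g^2+4/p.\tag{3}$$

Fix a good delay and a 1-forgetful strategy. We claim that $|B|\ge m-L$ almost surely.

Let $x_k$ be the permutation drawn at tick $k$, and let $\mathcal F_k$ be the $\sigma$-field generated by $x_1,\dots,x_k$. Let $U_k$ be the set of cups that are free after tick $k$. Both $U_k$ and the cup released at tick $k$ are $\mathcal F_{k-1}$-measurable. Let $I$ be the infinite set of $k$ for which $(\tau_k,\tau_{k+1}]$ contains a blank stage of $\mathcal T$. For $k\in I$, the picks from tick $k+1$ on do not depend on $x_1,\dots,x_k$. This has two consequences.

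First, the pick at tick $k+1$ is a fixed position. Given $\mathcal F_{k-1}$, the permutation $x_k$ puts the cup just released in that position with probability $1/(m-L)$. Almost surely this happens for infinitely many $k\in I$, and hence infinitely often with the same cup. That cup belongs to $B$. Thus $B\cap U_k\ne\emptyset$ for infinitely many $k\in I$.

Second, for $k\in I$, whether a cup belongs to $B$ is a function of its position after tick $k$ and of $x_{k+1},x_{k+2},\dots$. This function is the same for all cups. Given $\mathcal F_{k-1}$, each cup in $U_k$ has a uniformly random free position after tick $k$. So $P(c\in B\mid\mathcal F_{k-1})$ is the same for all $c\in U_k$. By Lévy's zero-one law, this probability converges almost surely to the indicator of $c\in B$. Hence, for all large $k\in I$, either $U_k\subseteq B$ or $U_k\cap B=\emptyset$.

Together, these facts show that $U_k\subseteq B$ for some $k$, which proves the claim.

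The ball's cup is uniform and independent of the permutations. So (3) holds with probability at least $1-L/m$. The delay is good with probability at least $1-1/K$. Applying Lemma 4(b) with error $\varepsilon/4$ yields
$$E[G]\le g^2+\frac4p+\frac Lm+\frac1K+\frac\varepsilon4\le g^2+\varepsilon.\qquad\square$$

## 6. LONG-RUN GUARANTEES

We first show that Theorem 6 is tight. We then identify a class of policies whose guarantees survive clustering at all stages. Both results hold for any number of agents.

### 6.1 Sparse Schedules

**Theorem 7 (Matching guarantee).** *Suppose that some policy secures $g$ in a finite Dec-POMDP with rewards in $[0,1]$. Then there are an infinite schedule $\mathcal T$ and a pure policy, clustered on $\mathcal T$, that secures $g^2$.*

*Proof.* We may assume $g>0$. Put $g_j=(1-2^{-j})g$, and let $\pi_0$ be a pure joint policy that secures $g$. We construct stages $t_1<t_2<\cdots$ and pure joint policies $\pi_1,\pi_2,\dots$, each of which secures $g$.

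Since $\pi_{j-1}$ secures $g>g_j$, we can choose $t_j$ so large that, with probability at least $1-2^{-j}$ under $\pi_{j-1}$, we have $W^h\ge g_jh$ for all $h\ge t_j$. Because $W^{t_j}\le t_j$, each of the two events
$$W^{t_j}\ge g_jt_j,\tag{4}$$
$$W^h-W^{t_j}\ge g_jh-t_j\quad\text{for all }h\ge t_j\tag{5}$$
then has probability at least $1-2^{-j}$.

Apply Lemma 2 at stage $t_j$. Event (4) concerns the past, so its probability is unchanged. Event (5) concerns only the future, so some $\rho$ does not lower its probability. Set $\pi_j=\pi_{j-1}^\rho$. This policy secures $g$ and is clustered at $t_1,\dots,t_j$.

Let $\pi$ be the limit policy, which agrees with $\pi_j$ before stage $t_{j+1}$ for every $j$. It is clustered on $\{t_1,t_2,\dots\}$. Rewards are nonnegative. Hence, with probability at least $1-2^{1-j}$ under $\pi$, every $h\in[t_j,t_{j+1}]$ satisfies
$$W^h\ge g_jt_j+\max\{0,\,g_jh-t_j\}\ge g_jt_j+g_j(g_jh-t_j)=g_j^2h.$$
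By the Borel–Cantelli lemma, this holds almost surely for all large $j$. Therefore $G\ge g^2$ almost surely. □

### 6.2 Finite-State Controllers

A *deterministic finite-state controller* for an agent has finitely many nodes and a start node. Each node prescribes an action and, for each observation, a successor node.

**Theorem 8 (Controllers are safe).** *If a tuple of deterministic finite-state controllers secures $g$ in a finite Dec-POMDP, then so does a pure policy that is clustered at all stages.*

*Proof.* We apply Lemma 2 at every stage and show that the disturbances caused by the merges average out along almost every run. See the appendix for details. □

### 6.3 Discussion

Our results leave the finite-horizon theorem of [12] intact. They locate the point at which it stops extending. The proof of Corollary 3 shows that a random clustered policy can reproduce the expected reward of every single stage. Theorem 5 shows that no clustered policy need reproduce the way in which those rewards combine along a run.

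The examples are large and artificial, and we make no claim about the usual benchmarks. By Theorem 8, a secured level can be lost only if no deterministic finite-state controllers secure it. In our models the unbounded memory is needed to store the queue.

The schedule in Theorem 7 depends on the model. By Theorem 5, no decidable infinite schedule can replace it for all models. Theorems 7 and 8 concern almost-sure guarantees only, and we have not proved their analogues for $E[G]$.

## 7. CONCLUSIONS

This paper examined whether clustering by probabilistic equivalence can be repeated forever. For pathwise average reward with rewards in $[0,1]$, each application is lossless, but infinitely many need not be. Clustering at all stages can reduce the level that a two-agent team secures from 1 to 0. If the stages may be chosen to suit the model, the worst-case price of clustering infinitely often is exactly a reduction from $g$ to $g^2$. Levels secured by deterministic finite-state controllers are preserved in full.

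## APPENDIX

**Proof of Lemma 4.**

*Construction.* Let $\mathbb F$ be a finite field of size $q\ge6/\varepsilon$ that contains the queue alphabet as a subset. A *key* is a pair $\kappa=(\alpha,\beta)\in\mathbb F^2$. The *tag* of a message $\mu\in\mathbb F^3$ is
$$\mathrm{tag}_\kappa(\mu)=\beta+\mu_1\alpha+\mu_2\alpha^2+\mu_3\alpha^3.$$
This is a standard one-time authentication code of the kind studied by Wegman and Carter [15].

A state consists of a game state and a *script component*. The script component holds a control state or an absorbing *alarm*. For each agent it also holds a write key, a read key, and a displayed packet in $\mathbb F^4\cup\{\bot\}$. The reward is 0 under alarm, and otherwise it is the game's reward.

Both agents observe the control state or the alarm, and each observes its own displayed packet. Agent 1 also observes the signal. Each agent's action contains a *reply* in $\mathbb F^4$, and agent 1's action also contains a pick. The game state moves according to the current instruction, which is `idle` under alarm.

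Let $\kappa_i^j$, for $i\in\{1,2\}$ and $j\ge1$, be independent uniform keys. Initially, both the write key and the read key for agent $i$ equal $\kappa_i^1$. The queue operations work as follows.

- At the $j$-th push, of a symbol $\sigma$, the transition draws $\kappa_1^{j+1}$ and $\kappa_2^{j+1}$. For one stage it displays to agent $i$ the packet consisting of the message $(\sigma,\kappa_{3-i}^{j+1})$ and its tag under the write key $\kappa_i^j$. The new keys become the write keys.
- At a pop, each reply is read as a message and a tag. The pop succeeds if each tag is correct under the read key for that agent, and both messages begin with the same queue symbol. That symbol is then given to the script, and the read key for agent $i$ becomes the key in the message of agent $3-i$. Otherwise the alarm is raised.

Replies at other stages are ignored. The *correct* reply at the $j$-th pop is the agent's $j$-th packet. If all replies are correct, the script runs as intended. Agent 1 sees the instructions and signals, so (a) follows. We prove (b) in three steps.

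*Step 1: the first wrong reply is detected.* Realize each action as a fixed function of the distribution prescribed by $\pi$ and a private uniform random number. Consider an ideal process that uses the same randomness as the real one, but handles every pop as if the replies were correct. The two processes agree up to and including the stage of the first wrong reply.

In the ideal process, the keys $\kappa_i^j=(\alpha_i^j,\beta_i^j)$ enter agent $i$'s observations only through its tags, one tag per key. Because of the $\beta_i^j$, these tags are independent and uniform given all the other randomness. Hence the $\alpha_i^j$ are independent of the delay and of agent $i$'s entire AOH.

Suppose that agent $i$'s first wrong reply is $(\mu',e')$ at pop $j$, where the correct reply is $(\mu,e)$. Its tag is valid under $\kappa_i^j$ only if
$$e'-e=\sum_{l=1}^3(\mu'_l-\mu_l)(\alpha_i^j)^l.$$
This is impossible if $\mu'=\mu$. Otherwise it holds for at most three values of $\alpha_i^j$. So, outside an event of probability at most $6/q\le\varepsilon$, either all replies in the real process are correct or the first wrong one raises the alarm.

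*Step 2: PE at blank stages.* The *script part* of an AOH of agent 1 consists of its observed control states, its packets, and its replies at pops. It determines the instructions so far, since stage 0 is idle.

Let $c$ denote the script component of $s^t$. The script component and agent 2 are unaffected by the game and the picks. So for an AOH $\theta_1$ with script part $\xi$,
$$P(c,y^t,\theta_2,\theta_1)=\Pi(\theta_1)\,\Phi(c,\theta_2,\xi)\,\Psi(y^t,\text{signals}\mid\text{instructions, picks}).$$
Here $\Pi$ is the product of agent 1's action probabilities, $\Phi$ collects the script transitions and agent 2's action probabilities, and $\Psi$ is the probability in the game.

Condition on $\theta_1$. The pair $(c,\theta_2)$ is then independent of $y^t$, and its law depends only on $\xi$. If $\xi$ comes from a correct run of the script for which $t$ is blank, then the law of $y^t$ also depends only on $\xi$. In that case all possible AOHs with script part $\xi$ have the same type.

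*Step 3: the forgetful strategy.* Let $\omega$ consist of the delay, all keys, and the agents' private random numbers. It is independent of the game's other chance moves. It determines the script part $\xi^t(\omega)$ that results from correct replies.

Given $\omega$, define a strategy that maintains a virtual AOH of agent 1 with script part $\xi^t(\omega)$. At stage $t$ it proceeds as follows.

1. If $t\in\mathcal T$ is blank and the virtual AOH is not possible under $\pi$, replace it by a fixed possible AOH with script part $\xi^t(\omega)$, provided that one exists.
2. If the virtual AOH is possible, select an action using $\pi_1$ and the random number in $\omega$. Otherwise select a fixed default action. Play the pick contained in this action.
3. Extend the virtual AOH by that action, with the reply corrected if this is a pop. Then append the next control state and packet given by $\omega$, and the next signal.

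Consider a blank $t\in\mathcal T$. If no possible AOH has script part $\xi^t(\omega)$, then the same holds at all later stages, and the strategy plays the default pick from $t$ on. Otherwise, after item 1, all signal histories lead to possible virtual AOHs. By Step 2 these have a single type, so they have at most $M$ continuations. The continuation, together with $\omega$ and the later signals, determines all later picks and replacements. Thus the strategy is $M$-forgetful on $\mathcal T$.

Run this strategy with the same chance moves as the real process. The real AOH is almost surely possible, so it equals the virtual AOH up to and including the stage of the first wrong reply. The rewards agree through that stage. By Step 1, outside an event of probability at most $\varepsilon$, any real rewards after that stage are 0. □

**Proof of Theorem 8.** Under the controllers, the pair $(s,\nu)$ of state and joint node is a finite Markov chain. Let $Z$ be the set of its reachable pairs, $Q$ its transition operator, and $r$ its reward function. Each recurrent class in $Z$ is entered with positive probability, so its mean reward is at least $g$. The Poisson equation for finite chains [13, Section 8.2] provides a function $v$ on $Z$ for which $r+Qv-v$ is the long-run expected average reward. Hence
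$$r+Qv-v\ge g\quad\text{on }Z.\tag{6}$$

Apply Lemma 2 at $t=0,1,2,\dots$ with fresh draws. Every outcome of the draws yields a pure limit policy that is clustered at all stages. Along the way, label the possible AOHs with controller nodes. The empty AOH has the start node. At each merge, every AOH takes the node of its representative. An extension receives the corresponding successor node.

Consider the joint experiment consisting of the draws and a run of the limit policy. Let $\nu_t^-$ and $\nu_t^+$ be the joint nodes of the realized AOHs before and after the merge at stage $t$. Let $\mathcal H_t$ comprise the draws before stage $t$ and the run up to the stage-$t$ state and observations. Let $X_t$ consist of those draws, the state $s^t$, and the realized joint type.

Given $\mathcal H_t$, the law of the stage-$t$ draws, $s^{t+1}$ and $o^{t+1}$ depends only on $X_t$. Together with $X_t$, these determine $\nu_t^+$, $\nu_{t+1}^-$ and, by propagation, $X_{t+1}$. Hence, given $X_t$, the variables $\nu_t^+$ and $(X_u,\nu_u^-,\nu_u^+)_{u>t}$ are independent of $\mathcal H_t$.

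By Lemma 1, the realized AOHs and their representatives have the same law given $X_t$. So do $\nu_t^-$ and $\nu_t^+$. By induction, $(s^t,\nu_t^\pm)\in Z$ almost surely. Put $v_t^\pm=v(s^t,\nu_t^\pm)$, and let $\bar v_t$ be their common conditional mean given $X_t$. By (6),
$$R(s^t,a^t)\ge g+(v_t^--v_{t+1}^-)+A_t+B_t+C_t,$$
where
$$A_t=v_t^+-\bar v_t,\qquad B_t=\bar v_t-v_t^-,\qquad C_t=v_{t+1}^--(Qv)(s^t,\nu_t^+).$$

The sequences $(A_t)$ and $(C_t)$ are bounded martingale differences. The variable $B_t$ is $\mathcal H_t$-measurable and has mean zero given $X_t$. For $u>t$, the variable $B_u$ is independent of $\mathcal H_t$ given $X_t$. Therefore $E[B_tB_u]=0$. This use of forward and backward increments follows an idea of Lyons and Zheng [9].

Each of the three sequences is thus bounded, centered and uncorrelated. The averages of such a sequence tend to zero almost surely [4, Theorem 5.1.2]. The term $v_t^--v_{t+1}^-$ telescopes, so $G\ge g$ almost surely in the joint experiment. By Fubini's theorem, almost every outcome of the draws gives a policy that secures $g$. □
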